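# A sharp Wiener lemma for multiresolution matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how much compressibility a well-conditioned matrix can lose under inversion. Let $A$ be indexed by an arbitrary finite subset of $\mathbb R^d$, and let $r_A(\varepsilon)$ be the largest rank, at relative accuracy $\varepsilon$, of the interaction between a dyadic cube and its farfield. If the condition number of $A$ is at most $\kappa\ge2$ and $\varepsilon\le1/\kappa$, we prove
$$r_{A^{-1}}(\varepsilon)\lesssim r_A(\tau\varepsilon)+2^{d-1}r_A(\tau\varepsilon^{1/2})+4^{d-1}r_A(\tau\varepsilon^{1/4})+\cdots,$$
where $\tau\sim\kappa^{-7}$ and the sum has about $\log_2(\kappa\log(1/\varepsilon))$ terms. No kernel, smoothness or differential equation is assumed. For $d\ge2$ and bounded condition numbers, the estimate is optimal for every prescribed rank function, up to the constant factor and the value of $\tau$. In this regime, inversion preserves all algebraic compression rates, and it preserves ranks of order $\log^\beta(1/\varepsilon)$ exactly when $\beta>d-1$. For positive definite matrices with bounded exact farfield ranks, a preconditioner of the same kind can replace the bound on the condition number. We apply the results to kernel matrices and to linear finite elements with rough coefficients on uniformly refined meshes. For the latter, the inverse has farfield ranks of order $\log^{d-1}(1/\varepsilon)$.

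## 1. Introduction

Harbrecht, Multerer, Schenk and Schwab [16] have proposed an algebra for kernel matrices that are compressed in a samplet basis [15]. They derive the compressibility of inverses from the calculus of pseudodifferential operators, that is, from a continuous operator behind the matrix. The compression itself needs only finitely many derivatives of the kernel, and they stress that the algebra should not need more. This raises a question about matrices alone: *is the inverse of a compressible matrix as compressible as the matrix itself?* Hierarchical matrix arithmetic [14, 4] and fast direct solvers [22, 20] rely on the same expectation.

Statements of this kind are called Wiener lemmas. They are known for entrywise decay on a single scale, see Demko, Moss and Smith [8] and Jaffard [17]. For the multiscale decay of Calderón–Zygmund operators in wavelet coordinates they fail, by examples of Tchamitchian and Lemarié, see [21]. The rank of a block between *complementary* index sets is preserved by inversion [23]. In two or more dimensions, however, only blocks between *separated* sets have small rank, and that identity gives no small bound for them.

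Rank bounds for separated blocks of an inverse have mostly been obtained one problem at a time. Elliptic regularity yields ranks $\log^{d+1}(1/\varepsilon)$ for Green's functions [3] and for inverse finite element matrices [11]. Ma [19] has lowered the exponent for Green's functions to $d$. Related results cover boundary elements [12], pseudodifferential operators [10], and interpolation with kernels that are fundamental solutions of differential operators [1]. Well-conditioned sparse matrices are treated algebraically in [2]. For a general well-conditioned matrix, one may approximate the inverse by a polynomial, but this multiplies the ranks by a power of $\log(1/\varepsilon)$.

In this article, we answer the question in terms of farfield ranks. Theorem 3.3 proves the estimate stated in the abstract, for arbitrary point sets and with constants independent of the matrix size. Its $l$-th term has a simple meaning. The gap between a cube and its farfield can be crossed in $2^l$ steps along $2^{l(d-1)}$ parallel routes, and such a route is visible at accuracy $\varepsilon$ if each step has strength $\varepsilon^{2^{-l}}$. Theorem 4.1 shows for $d\ge2$ that all these contributions can occur at once. For bounded condition numbers and $d\ge2$, the worst cases are therefore as follows.

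| ranks of $A$ | ranks of $A^{-1}$ |
|---|---|
| $\varepsilon^{-\alpha}$, $\alpha>0$ | $\varepsilon^{-\alpha}$ |
| $\log^\beta(1/\varepsilon)$, $\beta>d-1$ | $\log^\beta(1/\varepsilon)$ |
| $\log^{d-1}(1/\varepsilon)$ | $\log^{d-1}(1/\varepsilon)\,\log\log(1/\varepsilon)$ |
| $\log^\beta(1/\varepsilon)$, $0\le\beta<d-1$ | $\log^{d-1}(1/\varepsilon)$ |

The first row covers kernels of finite differentiability, and the second covers analytic ones. The theorem also admits positive definite preconditioners. In this form it applies to Sobolev kernel matrices on quasi-uniform points without regularization. It also gives the exponent $d-1$ for linear finite elements with bounded measurable coefficients on uniformly refined meshes.

The proof rests on a decay estimate for minors rather than entries, Lemma 3.2. It combines the conjugation method of Combes and Thomas [6] with the Schwarz lemma for determinants, familiar from transcendence theory [18]. Vanishing orders of minors of resolvents have also been studied for structured linear systems [24]. We are not aware of an earlier use of this combination for farfield ranks.

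Section 2 introduces farfield ranks and relates them to samplets and hierarchical matrices. Section 3 contains the main theorem and its consequences, and Section 4 proves optimality. Applications follow in Section 5. A preconditioner needed there is constructed in Appendix A.

We write $a\lesssim b$ if $a\le Cb$ with $C$ independent of the matrix size and the accuracy, and $a\sim b$ if also $b\lesssim a$. Matrix norms are spectral norms, and $\sigma_1\ge\sigma_2\ge\cdots$ are the singular values, continued by zero.

## 2. Farfield ranks

### 2.1. Definition

Let $X\subset\mathbb R^D$ consist of $N$ points. Dyadic cubes are the sets $2^{-j}(\boldsymbol k+[0,1)^D)$ with $j\in\mathbb Z$ and $\boldsymbol k\in\mathbb Z^D$. Two cubes *touch* if their closures intersect. We say that $X$ has *dimension at most* $d\ge1$, with constant $c_X$, if every dyadic cube has at most $c_X2^{ld}$ descendants of generation $l$ that meet $X$, for all $l\ge0$.

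Every point set has this property with $d=D$ and $c_X=1$. Points on a compact Lipschitz manifold have it with the dimension of the manifold. All constants below may depend on $D$, $d$ and $c_X$.

For a dyadic cube $Q$, let $3Q$ be the concentric cube of three times the side length. The *farfield* of $Q$ is $Q^f:=X\setminus3Q$. We denote by $A_{T,S}$ the submatrix with rows in $T\cap X$ and columns in $S\cap X$. Furthermore, $\operatorname{rank}_\delta B$ is the number of singular values of $B$ larger than $\delta$. It equals the smallest rank of a matrix within distance $\delta$ of $B$.

**Definition 2.1.** The absolute and relative *farfield ranks* of $A\in\mathbb C^{X\times X}$ are
$$\bar r_A(\delta):=\max_{Q\text{ dyadic}}\max\big\{\operatorname{rank}_\delta A_{Q^f,Q},\ \operatorname{rank}_\delta A_{Q,Q^f}\big\},\qquad r_A(\varepsilon):=\bar r_A(\varepsilon\|A\|).$$

### 2.2. Samplets and hierarchical matrices

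A samplet basis is an orthonormal basis built on a cluster tree from the leaves upwards. In each cluster, the span of the scaling vectors of its sons is split orthogonally. One part annihilates a prescribed space of moments and supplies the samplets of the cluster. The other part supplies its scaling vectors. In [15, 16], the moments are the polynomials $\mathcal P_q$ of degree at most $q$. A matrix is *S-formatted* if its samplet coefficients vanish for all pairs of clusters with
$$\operatorname{dist}(\nu,\nu')\ge\eta\max\{\operatorname{diam}\nu,\operatorname{diam}\nu'\}.\tag{2.1}$$

In a fixed basis, this format is not even approximately closed under inversion. Let $e$ be a scaling vector of the root, and let $u=(\psi+\psi')/\sqrt2$ for two samplets whose clusters satisfy (2.1). Then $I+\frac12(ue^*+eu^*)$ is S-formatted and has condition number $3$. Its inverse has the entry $1/6$ at position $(\psi,\psi')$.

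Farfield ranks describe what can be achieved when the moments may depend on the matrix. The following facts are essentially known, compare [4, 14]. Assume that $X$ lies in one dyadic cube and that $J\ge1$ dyadic refinements separate its points. An *$\mathcal H$-matrix of rank $k$* has rank at most $k$ on each block formed by two cubes of equal size which do not touch, but whose parents do.

**Proposition 2.2.**

1. Every $A$ is within distance $\lesssim J\varepsilon\|A\|$ of an $\mathcal H$-matrix of rank $r_A(\varepsilon)$, if blocks are formed down to generation $J$. Such an $\mathcal H$-matrix $B$ of rank $k\ge1$ satisfies $r_B(0)\lesssim Jk$.
2. If $r_B(0)\le k$, there is a samplet basis on the dyadic tree, with at most $2k$ moments per cluster in addition to $\mathcal P_q$, in which the entries of $B$ vanish for all pairs of cubes that do not touch.
3. Let $X$ be quasi-uniform in a $d$-dimensional domain, with a balanced binary cluster tree whose clusters on level $j$ have diameter $\sim2^{-j/d}$. Then every S-formatted matrix $B$ satisfies $r_B(0)\lesssim\log N$, with a constant depending on $q$ and $\eta$.

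*Proof.* (1) Truncate the singular value decomposition of each block. A cube has at most $6^D$ partners, so each generation contributes an error of at most $6^D\varepsilon\|A\|$. The block $B_{Q^f,Q}$ is covered by the at most $6^DJ$ blocks belonging to $Q$ and its ancestors, unless $Q$ contains at most one point.

(2) Add the ranges of $(B_{Q^f,Q})^*$ and $B_{Q,Q^f}$ to the moments of $Q$. If two dyadic cubes do not touch, the larger one lies in the farfield of the smaller one.

(3) Expand $B$ into terms $b_{\psi\psi'}\psi\psi'^*$. If such a term couples a cube $Q$ of side $h$ to $Q^f$, then the larger cluster $\nu$ of the pair satisfies $\operatorname{diam}\nu\ge h/(2+\eta)$ and $\operatorname{dist}(\nu,Q)\le(1+\eta)\operatorname{diam}\nu$. Each level has boundedly many basis vectors on such clusters. Terms with a common left factor, or a common right factor, add up to rank at most one. ∎

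## 3. Multiresolution matrix algebra

### 3.1. Addition and multiplication

Sums and products change farfield ranks only by constants.

**Lemma 3.1.** If $\|A\|,\|B\|\le1$, then
$$\bar r_{A+B}(2\delta)\le\bar r_A(\delta)+\bar r_B(\delta),\qquad\bar r_{AB}(2^{D+1}\delta)\le4^D\big(\bar r_A(\delta)+\bar r_B(\delta)\big).$$

*Proof.* The first bound is clear. For the second, let $Y=2Q$ and write
$$(AB)_{Q^f,Q}=A_{Q^f,Y}B_{Y,Q}+A_{Q^f,X\setminus Y}B_{X\setminus Y,Q}.$$
The set $Y$ consists of $4^D$ dyadic cubes of half the side length of $Q$, each having $Q^f$ in its farfield. Each of the $2^D$ sons of $Q$ has $X\setminus Y$ in its farfield. Truncate the corresponding column blocks of $A_{Q^f,Y}$ and $B_{X\setminus Y,Q}$ at accuracy $\delta$. The block $(AB)_{Q,Q^f}$ is treated by taking adjoints. ∎

### 3.2. A decay estimate for minors

Let $\phi$ map a finite index set to $\{0,\dots,m\}$. We say that a matrix $B$ has *reach at most* $w$ if $B_{xy}\ne0$ implies $\phi(x)-\phi(y)\le w$.

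**Lemma 3.2.** Let $S\subset\phi^{-1}(0)$ and $T\subset\phi^{-1}(m)$. Consider a finite sum
$$M(z)=I+\sum_iz^{a_i}M_i$$
with integers $a_i\ge1$, where $M_i$ has reach at most $w_i\in\mathbb Z$. Put
$$E:=\sum_i\operatorname{rank}(M_i)\max\{w_i-a_i,0\}.$$
Suppose that $R>1$, that $M(z)$ is invertible for $|z|\le R$, and that $\|(M(z)^{-1})_{T,S}\|\le K$ there. Then
$$\sigma_n\big((M(1)^{-1})_{T,S}\big)\le K R^{E/n-m}\qquad\text{for all }n\ge1.$$

*Proof.* We may assume $n\le\min\{|S|,|T|\}$. For $z\ne0$, let $W(z):=\operatorname{diag}(z^{\phi(x)})$ and $\widetilde M:=W^{-1}MW$. With $e_i:=\max\{w_i-a_i,0\}$, we have
$$\widetilde M(z)=I+\sum_iz^{-e_i}N_i(z),$$
where $N_i$ is a matrix polynomial of rank at most $\operatorname{rank}M_i$.

Expand any minor of $\widetilde M$ by multilinearity in its columns. A term vanishes if it contains more than $\operatorname{rank}M_i$ columns from the same $N_i$. Hence every minor of $\widetilde M$, of any size, has a pole of order at most $E$ at the origin.

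The determinant $\det\widetilde M=\det M$ equals $1$ at the origin. By Jacobi's identity, each minor of $\widetilde M^{-1}$ is, up to sign, a complementary minor of $\widetilde M$ divided by this determinant. It therefore also has a pole of order at most $E$.

Put $H(z):=(M(z)^{-1})_{T,S}$. Since $H(z)=z^m(\widetilde M(z)^{-1})_{T,S}$, all $n\times n$ minors of $H$ vanish at the origin to order at least $nm-E$. Let $\Lambda^nH$ be the matrix of these minors. Its norm is $\sigma_1(H)\cdots\sigma_n(H)\le K^n$. The function $z^{E-nm}\Lambda^nH(z)$ is holomorphic for $|z|\le R$, so the maximum principle gives
$$\sigma_n(H(1))^n\le\|\Lambda^nH(1)\|\le K^nR^{E-nm}.\qquad∎$$

For $E=0$, this is the classical exponential decay for inverses of band matrices. Removing the terms of long reach by the Woodbury formula would cost the sum of their ranks. The lemma costs only about $E/m$: each rank is weighted by the fraction of the gap that the term can bridge.

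### 3.3. Inversion

**Theorem 3.3.** Let $X\subset\mathbb R^D$ have dimension at most $d$. Let $A\in\mathbb C^{X\times X}$ be invertible with $\|A\|\|A^{-1}\|\le\kappa$, where $\kappa\ge2$. Choose $P$ and $\gamma$ in one of the following ways.

(i) $P=A^*$ and $\gamma=\kappa$.

(ii) $A$ and $P$ are Hermitian and positive definite, $\gamma\ge2$, and $\gamma^2\ge\lambda_{\max}(PA)/\lambda_{\min}(PA)$.

Put $r:=\max\{r_A,r_P\}$ and $\tau:=10^{-5}6^{-D/2}\kappa^{-3}\gamma^{-4}$. Then, for $0<\varepsilon\le1/\gamma$,
$$r_{A^{-1}}(\varepsilon)\le C\sum_{1\le2^l\le\gamma\log(1/\varepsilon)}2^{l(d-1)}\,r\big(\tau\varepsilon^{2^{-l}}\big),\tag{3.1}$$
where $C=160\cdot3^D2^{9(d-1)}c_X$.

In case (i), we have $r=r_A$. The same holds in case (ii) with $P=I$, where one may take $\gamma=\max\{2,\sqrt\kappa\}$.

*Proof.* The statement is invariant under scaling, so let $\|A\|=\|P\|=1$. Its hypotheses also hold for $A^*$ and $P^*$. It therefore suffices to estimate $(A^{-1})_{Q_0^f,Q_0}$ for a fixed dyadic cube $Q_0$.

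*Step 1: An analytic family.* We use the polynomial of the second order Richardson iteration [13]. The eigenvalues of $PA$ are positive, and the largest one satisfies $1/\kappa\le\lambda_+\le1$. Put
$$\varrho:=\frac{\gamma-1}{\gamma+1},\qquad\omega:=\frac{1+\varrho}{\sqrt{\lambda_+}}\in[1,2\sqrt\kappa],\qquad R:=e^{1/(2\gamma)}<1.3,$$
$$\pi_z(\lambda):=(1-z^2)(1-\varrho^2z^2)+\omega^2z^2\lambda.$$
Every eigenvalue $\lambda$ of $PA$ satisfies $(1-\varrho)^2\le\omega^2\lambda\le(1+\varrho)^2$. Writing $\omega^2\lambda=1+\varrho^2-2\varrho\cos\vartheta$, we find
$$\pi_z(\lambda)=(1-\varrho e^{i\vartheta}z^2)(1-\varrho e^{-i\vartheta}z^2).$$
As $\varrho\le e^{-2/\gamma}$, it follows that
$$|\pi_z(\lambda)|\ge(1-e^{-1/\gamma})^2\ge\frac1{4\gamma^2}\qquad\text{for }|z|\le R.\tag{3.2}$$

On two copies of $X$, define
$$G:=\begin{bmatrix}0&-P\\A&0\end{bmatrix},\qquad\Delta:=\begin{bmatrix}I&0\\0&\varrho^2I\end{bmatrix},\qquad M_0(z):=I-z^2\Delta+\omega zG.$$
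Direct multiplication shows that
$$M_0(z)^{-1}=\begin{bmatrix}\pi_z(PA)^{-1}&0\\0&\pi_z(AP)^{-1}\end{bmatrix}\begin{bmatrix}(1-\varrho^2z^2)I&\omega zP\\-\omega zA&(1-z^2)I\end{bmatrix}.$$
In case (i), $PA$ and $AP$ are Hermitian. In case (ii), they are similar to the Hermitian matrix $A^{1/2}PA^{1/2}$ by means of $A^{\pm1/2}$. By (3.2), the first factor has norm at most $4\gamma^2\sqrt\kappa$. The second has norm at most $1+R^2+\omega R\le6\sqrt\kappa$. Thus
$$\|M_0(z)^{-1}\|\le\Gamma:=24\kappa\gamma^2\qquad\text{for }|z|\le R.\tag{3.3}$$

Let $F_0(z)$ be $\omega$ times the upper right block of $M_0(z)^{-1}$. Then $F_0(z)=z\,h_z(PA)A^{-1}$, where $h_z(\lambda):=\omega^2\lambda/\pi_z(\lambda)$ is bounded by $16\gamma^2$ on the spectrum and $h_1=1$. In case (ii), we have $h_z(PA)A^{-1}=A^{-1/2}h_z(A^{1/2}PA^{1/2})A^{-1/2}$. In both cases, therefore,
$$F_0(1)=A^{-1},\qquad\|F_0(z)\|\le21\gamma^2\|A^{-1}\|\quad\text{for }|z|\le R.\tag{3.4}$$

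*Step 2: Splitting by scales.* Put $t:=\log(1/\varepsilon)$, and let $L\ge0$ be the largest integer with $2^L\le\gamma t$. Set $p:=L+7$ and $m:=2^p$, so that
$$64\gamma t<m\le128\gamma t.\tag{3.5}$$
Let $h$ be the side length of $Q_0$, and call the dyadic cubes of side $h/m$ *cells*. Let $\phi(x)$ be the number of steps between touching cells that are needed to get from the cell of $x$ into $Q_0$, capped at $m$. Then $\phi=0$ on $Q_0$ and $\phi=m$ on $Q_0^f$. We use $\phi$, and all index sets, on both copies of $X$.

For $0\le l\le p$, let $\mathcal Q_l$ consist of the dyadic cubes $Q\subset3Q_0$ of side $2^{-l}h$ that meet $X$. There are at most $3^Dc_X2^{ld}$ of them. Put $I(Q):=Q^f$ for $l=0$. For $l\ge1$, put $I(Q):=3Q'\setminus3Q$, where $Q'$ is the parent of $Q$. Let $G_l$ keep the entries of $G$ in the blocks $I(Q)\times Q$, $Q\in\mathcal Q_l$, and let it be zero elsewhere. Every matrix supported on these blocks has reach at most
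$$w_l:=4m2^{-l}.$$

The remainder $G_{\rm near}:=G-\sum_{l=0}^pG_l$ can have a nonzero entry at $(x,y)$ only if $y\notin3Q_0$ or if the cells of $x$ and $y$ touch. In the first case $\phi(y)=m$. Hence $G_{\rm near}$ has reach at most $1$.

Choose the tolerances
$$\delta_l:=\tau\varepsilon\quad(l\le9),\qquad\delta_l:=\tau\varepsilon^{2^{9-l}}\quad(l\ge10).$$
Each block $G_{I(Q),Q}$ is a submatrix of $G_{Q^f,Q}$, so it has at most $2r(\delta_l)$ singular values above $\delta_l$. Truncating block by block gives $G_l=G_l'+G_l''$, where both terms have reach at most $w_l$ and
$$\operatorname{rank}G_l'\le2\cdot3^Dc_X2^{ld}r(\delta_l),\qquad\|G_l''\|\le6^{D/2}\delta_l.\tag{3.6}$$
The norm bound holds because the blocks of one level have disjoint column sets and each row belongs to at most $6^D$ of them.

*Step 3: Delaying the small terms.* We give the truncation errors a power of $z$ that compensates for their reach, and we discard them on the first ten levels:
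$$M(z):=I-z^2\Delta+\omega z\Big(G_{\rm near}+\sum_{l=0}^pG_l'\Big)+\omega\sum_{l=10}^pz^{w_l}G_l''.$$
By (3.5), we have $R^{w_l}\le\exp(2^{8-l}t)$. Since $t\ge2^L/\gamma$,
$$\sum_{l=10}^p\delta_lR^{w_l}\le\tau\sum_{l=10}^{L+7}\exp(-2^{8-l}t)\le\tau\sum_{i\ge1}e^{-2^i/\gamma}\le\tau\gamma.$$
With $\theta:=\omega6^{D/2}\tau$, we obtain from (3.6), for $|z|\le R$,
$$\|M(z)-M_0(z)\|\le\theta(10R\varepsilon+2\gamma)\le6\gamma\theta,\qquad\|M(1)-M_0(1)\|\le10\theta\varepsilon.$$

The choice of $\tau$ gives $2\omega\Gamma^2\theta\le1/20$, and hence also $6\gamma\theta\Gamma\le1/2$. By (3.3) and a Neumann series, $M(z)$ is invertible for $|z|\le R$, with $\|M^{-1}-M_0^{-1}\|\le2\Gamma^2\|M-M_0\|$. Let $F(z)$ be $\omega$ times the upper right block of $M(z)^{-1}$. From (3.4) and $\|A^{-1}\|\ge1$, we conclude
$$\|F(z)\|\le22\gamma^2\|A^{-1}\|,\qquad\|F(1)-A^{-1}\|\le\tfrac\varepsilon2\|A^{-1}\|.\tag{3.7}$$

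*Step 4: Counting.* Apply Lemma 3.2 to $M$, with $T$ the first copy of $Q_0^f$ and $S$ the second copy of $X\cap Q_0$. Only the terms $G_l'$ contribute to $E$. By (3.6),
$$E\le8\cdot3^Dc_X\,m\sum_{l=0}^p2^{l(d-1)}r(\delta_l).$$
For $n:=\lfloor2E/m\rfloor+1$, the lemma, (3.5) and $\varepsilon\le1/\gamma\le1/2$ yield
$$\sigma_n\big(F(1)_{Q_0^f,Q_0}\big)\le22\gamma^2R^{-m/2}\|A^{-1}\|\le22\gamma^2\varepsilon^{16}\|A^{-1}\|\le\tfrac\varepsilon2\|A^{-1}\|.$$
By (3.7), at most $2E/m$ singular values of $(A^{-1})_{Q_0^f,Q_0}$ exceed $\varepsilon\|A^{-1}\|$. In the sum bounding $E$, each of the first ten terms is at most $2^{9(d-1)}r(\tau\varepsilon)$. Shifting the index by $9$ in the other terms gives (3.1). ∎

### 3.4. Compression rates of the inverse

**Corollary 3.4 (Wiener lemma).** Let $X$ have dimension at most $d$, and let $\|A\|\|A^{-1}\|\le\kappa$. Write $\ell:=\log(e/\varepsilon)$. All bounds below are meant for $0<\varepsilon\le1$.

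1. If $r_A(\varepsilon)\le k\varepsilon^{-\alpha}$ with $\alpha>0$, then $r_{A^{-1}}(\varepsilon)\lesssim k\varepsilon^{-\alpha}$.
2. If $r_A(\varepsilon)\le k\ell^\beta$ with $\beta\ge0$, then
$$r_{A^{-1}}(\varepsilon)\lesssim k\begin{cases}\ell^\beta,&\beta>d-1,\\ \ell^{d-1}\log(e\ell),&\beta=d-1,\\ \ell^{d-1},&\beta<d-1.\end{cases}$$

The constants depend only on $\kappa$, on $\alpha$ or $\beta$, and on $D,d,c_X$.

*Proof.* We may assume $\kappa\ge2$ and, by monotonicity, $\varepsilon\le1/\kappa$. Apply case (i) of Theorem 3.3 and put $t=\log(1/\varepsilon)$.

In the first case, the term $l=0$ is at most $k(\tau\varepsilon)^{-\alpha}$. The other terms add up to at most $k\tau^{-\alpha}\varepsilon^{-\alpha/2}(\kappa t)^d\lesssim k\varepsilon^{-\alpha}$.

In the second case, $2^{-l}t\ge1/\kappa$ implies $\log(e/\tau)+2^{-l}t\lesssim2^{-l}t$. The sum is therefore bounded by a multiple of
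$$kt^\beta\sum_{1\le2^l\le\kappa t}2^{l(d-1-\beta)}.\qquad∎$$

For exact ranks, the value of $\tau$ is irrelevant. Summing the geometric series in (3.1) gives the following result. In case (ii), it does not involve the condition number of $A$.

**Corollary 3.5.** In the setting of Theorem 3.3, let $d>1$ and $r_A(0),r_P(0)\le k$. Then
$$r_{A^{-1}}(\varepsilon)\lesssim k\big(\gamma\log(1/\varepsilon)\big)^{d-1}\qquad\text{for }0<\varepsilon\le1/\gamma,$$
with a constant depending only on $D,d,c_X$.

### 3.5. Factorizations and matrix functions

**Corollary 3.6.** Let $A$ be Hermitian with $\|A\|=1$ and spectrum in $[1/\kappa,1]$. Suppose that it satisfies one of the hypotheses of Corollary 3.4, and let $b(\varepsilon)$ be the bound obtained there.

1. Every Schur complement $B$ of $A$ satisfies $\bar r_B(\varepsilon)\lesssim b(\varepsilon)$.
2. If the points of each dyadic cube are numbered consecutively, the Cholesky factor $L$ of $A$ satisfies $\operatorname{rank}_\varepsilon L_{Q^f,Q}\lesssim b(\varepsilon)$ for all $Q$.
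3. If $f$ is holomorphic near $[1/\kappa,1]$, then $\bar r_{f(A)}(\varepsilon)\lesssim\log(e/\varepsilon)\,b(\varepsilon)$, with a constant that also depends on $f$.

*Proof.* Note that $b(c\varepsilon)\lesssim b(\varepsilon)$ for every fixed $c\in(0,1]$.

(1) Let $Z$ be the set of eliminated points. The matrix $A_{Z,Z}$ has condition number at most $\kappa$ and satisfies $r_{A_{Z,Z}}(\varepsilon)\le r_A(\varepsilon/\kappa)$. Hence Corollary 3.4 applies to it. Let $V$ be its inverse, extended by zero to $X$. The Schur complement, extended by zero, is $A-AVA$. Now use Lemma 3.1.

(2) Let $B$ be the Schur complement after eliminating all points that precede $Q$, and let $Y$ be the remaining set. The columns of $L$ belonging to $Q$ vanish outside $Y$. Moreover, $L_{Y,Q}=B_{Y,Q}(L_{Q,Q}^*)^{-1}$ and $\|L_{Q,Q}^{-1}\|\le\sqrt\kappa$.

(3) Apply the trapezoidal rule to Cauchy's formula on a fixed thin ellipse around the interval. It converges exponentially. Thus $f(A)$ is within $\varepsilon/2$ of a sum $\sum_jc_j(z_jI-A)^{-1}$ with $\lesssim\log(e/\varepsilon)$ terms and $\sum_j|c_j|\lesssim1$. The matrices $z_jI-A$ and their inverses are uniformly bounded, and $z_jI-A$ has the farfield blocks of $-A$. Apply Corollary 3.4 to each term. ∎

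## 4. Optimality

In this section, $D=d\ge2$.

**Theorem 4.1.** Let $r\colon(0,1)\to\mathbb N_0$ be any nonincreasing function, and let $0<\varepsilon\le1/e$. On every sufficiently fine grid $X=2^{-J}\mathbb Z^d\cap[0,4)^d$, there is a symmetric positive definite matrix $A$ with condition number at most $7$ such that $r_A\le r$ on $(0,1)$ and
$$r_{A^{-1}}(\varepsilon/4)\ge\frac12\sum_{1\le2^l\le\log(1/\varepsilon)}2^{l(d-1)}\,r\big(2\varepsilon^{2^{-l}}\big).\tag{4.1}$$

*Proof.* Let $L$ be the last index in the sum, and put $\theta_l:=\varepsilon^{2^{-l}}\le1/e$. Define
$$k_l:=r(2\theta_l)-r(2\theta_{l+1})\quad(0\le l<L),\qquad k_L:=r(2\theta_L).$$
A *chain of level $l$* consists of the points
$$(j2^{1-l},y)+v,\qquad j=0,\dots,2^l,$$
where $y\in2^{-l}\mathbb Z^{d-1}\cap[0,1)^{d-1}$ and $v\in X\cap[0,2^{-L})^d$. It starts in $Q_0:=[0,1)^d$ and ends in $Q_0^f$. For every $l\le L$ and every $y$, take $k_l$ such chains. If the grid is fine enough, all chains can be given different shifts $v$, which makes them disjoint.

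Let $A$ have unit diagonal and the entry $-\theta_l$ between consecutive points of each chain of level $l$. All other entries are zero. The spectrum lies in $[1-2/e,1+2/e]$. Hence the condition number is at most $7$, and $\|A\|\ge1$, $\|A^{-1}\|<4$.

Let $Q$ be a dyadic cube of side $h$. A link of level $l$ can join $Q$ to $Q^f$ only if $2^{1-l}>h$, that is, if $h\le2^{-l}$. In this case, $Q$ contains at most $k_l$ points of chains of level $l$. So $A_{Q^f,Q}$ is a direct sum of blocks of rank at most $k_l$ and norm at most $2\theta_l$. The resulting sum telescopes:
$$r_A(\delta)\le\sum_{l:\,2\theta_l>\delta}k_l\le r(\delta).$$

All terms in the Neumann series of $A^{-1}$ are nonnegative. The entry between the two ends of a chain of level $l$ is therefore at least $\theta_l^{2^l}=\varepsilon$. Different chains do not interact. Thus $(A^{-1})_{Q_0^f,Q_0}$ has a diagonal submatrix with one entry of size at least $\varepsilon$ for each chain. Summation by parts and $2^{1-d}\le1/2$ give
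$$r_{A^{-1}}(\varepsilon/4)\ge\sum_{l=0}^L2^{l(d-1)}k_l\ge\frac12\sum_{l=0}^L2^{l(d-1)}r(2\theta_l).\qquad∎$$

For bounded $\gamma$, the terms of (3.1) with $2^l>\log(1/\varepsilon)$ are dominated by a constant times the last term before them. Hence (3.1) and (4.1) differ only by constant factors in front of and inside the rank functions. Inserting $r(\delta)=\lfloor k\delta^{-\alpha}\rfloor$ or $r(\delta)=\lfloor k\log^\beta(e/\delta)\rfloor$ with $k\ge1$ shows that no case of Corollary 3.4 can be improved for $\kappa\ge7$.

The dependence on $\gamma$ in Corollary 3.5 is also optimal in case (ii).

**Proposition 4.2.** Let $k\in\mathbb N$, $\gamma\ge3$ and $0<\varepsilon\le\gamma^{-2}$. On every sufficiently fine grid as above, there is a symmetric positive definite $A$ with condition number at most $\gamma^2$ such that
$$r_A(0)\le k,\qquad r_{A^{-1}}(\varepsilon)\ge k\big(\gamma\log(1/\varepsilon)/16\big)^{d-1}.$$

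*Proof.* Put $\varrho=(\gamma-1)/(\gamma+1)\ge e^{-4/\gamma}$. Let $l\ge0$ be maximal with $2^l<\gamma\log(1/\varepsilon)/8$, and take $l=0$ if there is no such index. Use only chains of level $l$, with $k$ chains for each $y$.

On each chain, let $A^{-1}$ be the matrix $[\varrho^{|i-j|}]$, and let it be the identity elsewhere. This Toeplitz matrix has a tridiagonal inverse. Its symbol is the Poisson kernel, so its spectrum lies in $[1/\gamma,\gamma]$. As before, $r_A(0)\le k$.

The entry between the ends of a chain exceeds $\sqrt\varepsilon$. This follows from the choice of $l$, or from $\varrho\ge1/2$ if $l=0$. Since $\sqrt\varepsilon\ge\varepsilon\|A^{-1}\|$, we get $r_{A^{-1}}(\varepsilon)\ge k2^{l(d-1)}$. ∎

## 5. Applications

### 5.1. Kernel matrices

Let $g$ be a bounded, symmetric and positive semidefinite kernel on a convex set containing $X$. We use the scaling $K:=N^{-1}[g(x,y)]_{x,y\in X}$ and the condition
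$$|\partial_y^{\boldsymbol\alpha}g(x,y)|\le c_{\boldsymbol\alpha}|x-y|^{-|\boldsymbol\alpha|},\qquad x\ne y.\tag{5.1}$$
For $|\boldsymbol\alpha|\le q+1$, this is implied by the finite asymptotic smoothness assumed in [16].

**Corollary 5.1.** Let $X$ be any point set of dimension at most $d$, and let $\mu>0$. If (5.1) holds for $|\boldsymbol\alpha|\le q+1$, then
$$r_{(K+\mu I)^{-1}}(\varepsilon)\lesssim\varepsilon^{-d/(q+1)}.$$
If it holds for all $\boldsymbol\alpha$ with $c_{\boldsymbol\alpha}\le c^{|\boldsymbol\alpha|+1}\boldsymbol\alpha!$, then $r_{(K+\mu I)^{-1}}(\varepsilon)\lesssim\log^D(e/\varepsilon)$. The constants depend on $\mu$ and $g$, but not on $N$.

*Proof.* The condition number of $K+\mu I$ is at most $1+\sup|g|/\mu$, and its norm is at least $\mu$. Given $Q$, expand $g(x,\cdot)$ to degree $q$ on each descendant of generation $l$ that meets $X$. This approximates $K_{Q^f,Q}$ with rank $\lesssim2^{ld}$ and error $\lesssim2^{-l(q+1)}$. In the analytic case, fix a sufficiently large $l$. Expansion to degree $n$ then has rank $\lesssim n^D$ and error $\lesssim2^{-n}$. Apply Corollary 3.4, noting that we may assume $d\le D$. ∎

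Neither ellipticity nor quasi-uniformity is used here. If both are available, the regularization may be removed.

**Corollary 5.2.** Let $d\ge2$, let $X\subset[0,1)^d$ be quasi-uniform, and let $0\le\mu\le1$. Let $g$ be continuous and translation invariant, with Fourier transform $\sim(1+|\xi|^2)^{-s}$, where $s>d/2$. The following bounds hold with constants independent of $N$ and $\mu$.

1. If $A$ is symmetric and $\frac12(K+\mu I)\le A\le2(K+\mu I)$, then
$$r_{A^{-1}}(\varepsilon)\lesssim(1+r_A(0))\log^{d-1}(e/\varepsilon).$$
2. If $g$ is a Matérn kernel of any real smoothness, then
$$r_{(K+\mu I)^{-1}}(\varepsilon)\lesssim\log^d(e/\varepsilon)+\log^d(eN)\log^{d-1}(e/\varepsilon).$$

*Proof.* Use case (ii) with the matrix $P$ of Lemma A.1, so that $\gamma\lesssim1$. The first claim is Corollary 3.5. For the second, Lemma A.1 gives $\kappa\lesssim N^{2s/d}$, hence $\log(1/\tau)\lesssim\log(eN)$. Matérn kernels satisfy the analytic form of (5.1), and $\|K\|\gtrsim1/N$. Thus
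$$r(\tau\varepsilon^{2^{-l}})\lesssim\big(\log(eN)+2^{-l}\log(1/\varepsilon)\big)^d.$$
Insert this into (3.1). ∎

The first claim applies to the regularized S-compressed matrices of [16] whenever the compression error is at most $\mu/2$. Their farfield ranks are bounded by Proposition 2.2. The second claim includes the fractional orders $s$, which are not covered by [1].

### 5.2. Finite element matrices

Let $\Omega\subset\mathbb R^d$, $d\ge2$, be a bounded Lipschitz polyhedron. Consider nested, shape regular and quasi-uniform simplicial meshes of widths $\sim2^{-j}$, $j=0,\dots,J$. Let $A$ be the stiffness matrix of $-\operatorname{div}(a\nabla u)$ for linear elements on the finest mesh, with homogeneous Dirichlet conditions. The coefficient $a$ is measurable and symmetric, with eigenvalues in $[1,\chi]$. The set $X$ consists of the interior nodes.

**Corollary 5.3.** With a constant independent of $J$, $a$ and $\chi$,
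$$r_{A^{-1}}(\varepsilon)\lesssim\big(\sqrt\chi\,\log(e\chi/\varepsilon)\big)^{d-1},\qquad0<\varepsilon\le1.$$

*Proof.* Let $v_{j,i}\in\mathbb R^X$ contain the nodal values of the $i$-th hat function on level $j$. The multilevel preconditioner
$$P=\sum_{j=0}^J2^{j(d-2)}\sum_iv_{j,i}v_{j,i}^\intercal$$
of [5] is spectrally equivalent to the inverse stiffness matrix of the Laplacian, uniformly in $J$, see [7]. We may thus take $\gamma\sim\sqrt\chi$.

A hat function whose support meets both a cube $Q$ of side $h$ and $Q^f$ has $2^{-j}\gtrsim h$. By nestedness, all such functions belong to the finite element space of the finest level on which this happens. The restriction of that space to $Q$ has bounded dimension, so $r_P(0)\lesssim1$.

The block $A_{Q^f,Q}$ vanishes unless $h\lesssim2^{-J}$, and then $Q$ contains boundedly many nodes. Hence $r_A(0)\lesssim1$. Apply Corollary 3.5 at accuracy $\varepsilon/\gamma$. ∎

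In this setting, the corollary replaces the exponent $d+1$ of [11] by $d-1$. This is the exponent of the multipole expansion for the Laplacian itself.

## 6. Conclusion

For well-conditioned matrices in dimension $d\ge2$, we have determined the worst-case farfield ranks of the inverse from those of the matrix, up to constants. Algebraic rates, and logarithmic rates above the threshold $\log^{d-1}(1/\varepsilon)$, pass to the inverse without loss. In the positive definite case, they also pass to Schur complements and to the farfield column blocks of Cholesky factors. For positive definite matrices of bounded exact farfield rank, a spectrally equivalent preconditioner of bounded farfield rank already implies a compressible inverse.

These are statements about approximability, and we have not analyzed the errors of a particular inversion algorithm. In samplet coordinates, they require moments adapted to the inverse. The example in Section 2.2 shows that the original basis and pattern do not suffice for general S-formatted matrices.

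## Appendix A. A preconditioner for Sobolev kernels

The following lemma is a discrete form of the classical description of Sobolev norms by local polynomial approximation, compare [9].

**Lemma A.1.** Under the assumptions on $X$, $g$ and $\mu$ in Corollary 5.2, there is a symmetric positive definite $P$ with $r_P(0)\lesssim1$ and condition number $\lesssim N^{2s/d}$ that is spectrally equivalent to $(K+\mu I)^{-1}$, uniformly in $N$ and $\mu$.

*Proof.* Let $\Omega=[0,1)^d$, $|f|_B^2:=N^{-1}\sum_{x\in X\cap B}f(x)^2$ and $|f|:=|f|_\Omega$. The native space of $g$ is $H^s(\mathbb R^d)$ with an equivalent norm [25]. The representer theorem gives
$$N^{-1}f^\intercal(K+\mu I)^{-1}f\sim\min_{u\in H^s(\mathbb R^d)}\big(\|u\|_{H^s}^2+\mu^{-1}|f-u|^2\big).\tag{A.1}$$
For $\mu=0$, the second term stands for the constraint $u|_X=f$.

*Construction.* Fix an integer $n>s$. By quasi-uniformity and Markov's inequality, there is $J\ge0$ with $2^{-J}\sim N^{-1/d}$ such that $|p|_Q\sim\|p\|_{L^2(Q)}$ for all $p\in\mathcal P_{n-1}$ and all dyadic $Q\subset\Omega$ of side at least $2^{-J}$. This can fail only for bounded $N$, where $P=I$ suffices.

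Let $p_Q\in\mathcal P_{n-1}$ minimize $|f-p|_{3Q}$. Put $e_j(f)^2:=\sum_Q|f-p_Q|_{3Q}^2$, where the sum runs over the dyadic cubes $Q\subset\Omega$ of side $2^{-j}$. Let $J'$ be the largest $j\le J$ with $\mu4^{js}\le1$. Define $P$ by
$$N^{-1}f^\intercal Pf:=|f|^2+\sum_{j=0}^{J'}4^{js}e_j(f)^2.\tag{A.2}$$
Each $e_j$ is a seminorm with $e_j(f)\lesssim|f|$, which gives the bound on the condition number.

Up to a diagonal matrix, $P$ is a combination of the orthogonal projections onto polynomials on the sets $X\cap3Q$. Such a projection couples a cube $Q_0$ to its farfield only if the side of $Q$ is at least half that of $Q_0$. Its range, restricted to $Q_0$, then consists of functions that are polynomial on each son of $Q_0$. Hence $r_P(0)\le2^d\dim\mathcal P_{n-1}$.

*Upper bound for (A.2).* Let $u=\sum_{i\ge0}u_i$ be a Littlewood–Paley decomposition, and let $j\le J$. For $i\le j$, the Bramble–Hilbert lemma in the maximum norm and Bernstein's inequality give $e_j(u_i)\lesssim2^{(i-j)n}\|u_i\|_{L^2}$. For $i>j$, apply the scaled Sobolev inequality on disjoint balls of radius $\sim2^{-\max\{i,J\}}$ around the points. This gives $e_j(u_i)\lesssim|u_i|\lesssim2^{(i-j)d/2}\|u_i\|_{L^2}$. Therefore
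$$2^{js}e_j(u)\lesssim\sum_i2^{-c|i-j|}\,2^{is}\|u_i\|_{L^2},\qquad c:=\min\{n-s,\,s-d/2\}>0.$$
By Young's inequality, the form (A.2) at $u|_X$ is $\lesssim\|u\|_{H^s}^2$. At $f-u|_X$, it is $\lesssim4^{J's}|f-u|^2\le\mu^{-1}|f-u|^2$. So (A.2) is bounded by a multiple of (A.1).

*Lower bound for (A.2).* On each level $j$, choose a smooth partition of unity $\{\zeta_Q\}$ on $\Omega$, subordinate to the cubes $3Q$, with derivatives of order $i\le n$ bounded by a multiple of $2^{ji}$. Put $v_j:=\sum_Q\zeta_Qp_Q$.

On a dyadic cube $Q_1\subset\Omega$ of side $2^{-j}$, the difference $v_j-v_{j-1}$ is a sum of boundedly many terms $\zeta_Q\zeta_{Q'}(p_Q-p_{Q'})$ with $Q_1\subset3Q\cap3Q'$. For these,
$$\|p_Q-p_{Q'}\|_{L^2(Q_1)}\lesssim|f-p_Q|_{3Q}+|f-p_{Q'}|_{3Q'}.$$
Inverse inequalities for polynomials yield
$$\|v_j-v_{j-1}\|_{H^i(\Omega)}\lesssim2^{ji}\big(e_j(f)+e_{j-1}(f)\big),\qquad i\in\{0,n\},$$
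and $\|v_0\|_{H^n(\Omega)}\lesssim|f|$. By the $J$-method of real interpolation, $\|v_{J'}\|_{H^s(\Omega)}^2$ is bounded by a multiple of (A.2). The same holds for an extension $u$ of $v_{J'}$ to $\mathbb R^d$. Moreover, $|f-u|\lesssim e_{J'}(f)$.

If $J'<J$, then $\mu^{-1}\lesssim4^{J's}$, and this $u$ bounds (A.1) by a multiple of (A.2). If $J'=J$, add to $u$ smooth bumps with disjoint supports of radius $\sim2^{-J}$ that interpolate $f-u$ on $X$. Their sum has $H^s$-norm $\lesssim2^{Js}|f-u|$, which gives the same bound. ∎
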